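\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,a4wide}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\cc}{\mathsf{c}}

\title{A Sharp Sample Threshold for One-shot Distributed Clustered Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies distributed learning with $m$ users, each holding $n$ samples from one of $K$ unknown distributions whose optimal models are at least $D$ apart. Armacki, Bajovic, Jakovetic and Kar obtained order-optimal mean-squared error (MSE) in one communication round when $n/\log n \gtrsim d\,m/(m_0D^2)$, where $d$ is the dimension and $m_0$ is the size of the smallest cluster. Under the same assumptions, we give a one-shot method with messages of length $\mathcal{O}(d)$ whose threshold is logarithmic in $m/m_0$. For small $D$ and $m_0\geq\log(nm)$, it suffices that $nD^2\geq\max\{(2+\eta)v\log(m/m_0),\CC_\eta\tau\}$, where $v$ and $\tau$ bound the norm and the trace of the asymptotic covariance of the local models. The leading term of the MSE is within a factor $1+\eta$ of that of centralized learning on the true clusters, and $K$ need not be known. A lower bound, valid even for methods that see all the data, shows that the constant $2$ cannot be reduced. The threshold does not grow with $m$ when the cluster proportions are fixed, so it covers regimes in which the clusters cannot be recovered exactly. The method tolerates misclustered users by cancelling their bias with signed weights.
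\end{abstract}

\section{Introduction}

In distributed learning, a server combines information from many users who keep their data locally. When the users draw their data from different distributions, a single shared model may serve none of them well. Clustered learning (CL) addresses this by positing $K$ distributions, which split the $m$ users into unknown clusters $C_1,\ldots,C_K$, and by training one model per cluster~\cite{ifca}.

Armacki, Bajovic, Jakovetic and Kar~\cite{odcl} showed that CL is possible with one round of communication. In their ODCL family, users upload their empirical risk minimizers (ERMs), and the server clusters and averages them. Their main result, Theorem~1 of~\cite{odcl}, assumes
\begin{equation}\label{eq:old}
\frac{n}{\log n}>\frac{16M\alpha^2}{D^2}.
\end{equation}
Here $D$ is the smallest distance between population optima, $M$ grows linearly with $d$, and $\alpha$ is the separation that the clustering algorithm needs for exact recovery. If $m_0$ is the size of the smallest cluster, then $\alpha^2\asymp m/m_0$ for $K$-means (ODCL-KM) and $\alpha^2\asymp(m/m_0)^2$ for convex clustering (ODCL-CC). Their Theorem~3 allows some misclustered users, at the price of an error that does not vanish.

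Two questions follow. Does learning the cluster models at the centralized rate require exact recovery of the clusters? If not, how many samples per user does it require? We show that exact recovery is unnecessary, and we find the worst-case threshold together with its leading constant. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\caption{One-shot methods for CL. We hide the constants $L,\mu,N,H,\rho,R$ of Section~\ref{sec:problem}, exponentially small terms, and the dependence of the MSE on $d$. The last two rows assume $m_0\geq\log(nm)$; see Remark~\ref{rem:tuning} for smaller clusters.}\label{tab}
\centering\small
\begin{tabular}{lccc}
\toprule
Method & Threshold on $n$ & MSE for cluster $k$ & Upload\\
\midrule
ODCL-KM~\cite{odcl} & $\frac{m}{m_0}\frac{d\log n}{D^2}$ & $\frac{K}{nm_0D^2}+\frac{K}{n^2D^2}+\frac{m}{n^3}$ & $d$\\[3pt]
ODCL-CC~\cite{odcl} & $\frac{m^2}{m_0^2}\frac{d\log n}{D^2}$ & $\frac{K}{nm_0D^2}+\frac{K}{n^2D^2}+\frac{m}{n^3}$ & $d$\\[3pt]
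Theorem~\ref{thm:main} & $\big(\frac1{D^2}+\log 2d\big)\log\frac{m}{m_0}$ & $\frac{1}{n|C_k|}+\frac1{n^2}$ & $\mathcal{O}(d)$\\[3pt]
Theorem~\ref{thm:loss}, quadratic loss & $\big(\frac1{D^2}+\log 2d\big)\log\frac{m}{m_0}$ & $\frac{1}{n|C_k|}$ & $\mathcal{O}(d^2)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contributions.}

$1)$ We introduce a one-shot method based on signed weights, ODCL-SW. It replaces the factor $m/m_0$ in the threshold by its logarithm and removes the factor $d\log n$ that multiplies $D^{-2}$. Each cluster is learned at the rate given by its own size, with the centralized leading constant (Theorem~\ref{thm:main}). The number of clusters is arbitrary and unknown.

$2)$ We prove that the threshold $2v\log(m/m_0)/D^2$ is sharp in the worst case. Below it, no method attains the centralized rate, however much it communicates (Theorem~\ref{thm:lower}).

$3)$ Applying the same weights to the losses removes the $1/n^2$ bias of model averaging. The centralized rate then holds with $n$ fixed and $m\to\infty$ (Theorem~\ref{thm:loss}). This takes one round for quadratic losses and additional rounds in general.

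\textbf{Literature review.}
\emph{One-shot methods} for a single distribution are analyzed in~\cite{zhang,saleh}. The $1/n^2$ term in the MSE of averaging goes back to~\cite{zhang}.

\emph{CL} guarantees usually rest on making clustering errors disappear. The work~\cite{srfca} clusters local models using a radius and a minimum cluster size, as we do. Its bound on the failure probability of this step is informative when $n$ grows at least like $\log m$. The works~\cite{armul,chen} obtain pooled rates through exact recovery. For mixed linear regression, the main estimation theorem of~\cite{kong} needs a local sample size that grows logarithmically with the inverse target accuracy. The work~\cite{dzemski} obtains the parametric rate for $K$-means in panel data when the share of misclassified units is sufficiently small.

\emph{Mixture models} provide the closest precedent for our threshold. For spherical Gaussians, the means can be estimated when the squared separation is a large multiple of the logarithm of the inverse smallest weight~\cite{regev,kwon}, and~\cite{kwon} obtains nearly optimal sample complexity. These results correct for overlap using the known Gaussian form of the components, whereas the law of a local ERM is unknown. The constant $2$ is familiar from sparse Gaussian estimation~\cite{donoho}.

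\emph{Latent class models} supply two ideas that we borrow. Error rates can be learned from conditionally independent views of the same unit~\cite{dawid,anandkumar}, and misclassification bias can be removed by inverting a confusion matrix~\cite{bch}. We also use cross-fitting~\cite{dml}. Our contribution is a procedure and an analysis that lose no factor in $K$ or in the imbalance of the clusters, down to the sharp threshold.

\textbf{Paper organization.} Section~\ref{sec:problem} gives the setting, Section~\ref{sec:method} the method and Section~\ref{sec:theory} the guarantees. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\textbf{Notation.} We write $[m]=\{1,\ldots,m\}$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the largest absolute entry of a matrix by $\|\cdot\|_{\max}$. The closed ball of radius $r$ around $\theta$ is $\Ball(\theta,r)$, and $\I$ denotes an indicator.

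\section{Problem formulation and preliminaries}\label{sec:problem}

Let $\ell:\Theta\times\mathcal{X}\to\mathbb{R}$ be a loss. For a distribution $\mathcal{D}_k$ on $\mathcal{X}$, put $F_k(\theta)=\E_{X\sim\mathcal{D}_k}\ell(\theta;X)$ and let $\theta_k^\star$ minimize $F_k$ over $\Theta$. We use Assumptions 1--6 of~\cite{odcl}, regrouped, with each constant replaced by its worst value over the clusters.

\begin{assumption}\label{as:1}
The sets $C_1,\ldots,C_K$, $K\geq2$, partition $[m]$. Each user in $C_k$ has $n$ samples from $\mathcal{D}_k$, and all samples are independent. With $D_{kl}=\|\theta_k^\star-\theta_l^\star\|$, we have $D=\min_{k\neq l}D_{kl}>0$. We write $m_0=\min_k|C_k|$.
\end{assumption}

\begin{assumption}\label{as:2}
The set $\Theta\subset\Ball(0,R)\subset\mathbb{R}^d$ is compact and convex, and each $\theta_k^\star$ is an interior point. Each $\ell(\cdot;x)$ is nonnegative and convex, with $L$-Lipschitz gradient. Each $F_k$ is $\mu$-strongly convex.
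\end{assumption}

\begin{assumption}\label{as:3}
There are $\rho,H,N>0$ such that, for all $k$ and $x$, the Hessian $\nabla^2\ell(\cdot;x)$ is $H$-Lipschitz on $\Ball(\theta_k^\star,\rho)\subset\Theta$, and $\|\nabla\ell(\theta_k^\star;x)\|\leq N$.
\end{assumption}

Define
\[
J_k=\nabla^2F_k(\theta_k^\star),\qquad \Sigma_k=J_k^{-1}\,\mathrm{Cov}_{\mathcal{D}_k}\big(\nabla\ell(\theta_k^\star;X)\big)\,J_k^{-1}.
\]
Let $g_k$ be the empirical loss of all $n|C_k|$ samples in cluster $k$. Its minimizer has asymptotic MSE $\tr\Sigma_k/(n|C_k|)$, which we call the \emph{centralized rate}. Fix any $0<v\leq\tau$ with
\[
\|\Sigma_k\|\leq v,\qquad \tr\Sigma_k\leq\tau\qquad\text{for all }k.
\]
This is not an extra assumption, since $v=\tau=N^2/\mu^2$ is always allowed. Finally, set
\[
\kappa=\frac L\mu,\qquad \overline R=2R+\frac N\mu,\qquad
D_0=\min\Big\{\rho,\ \frac\mu H,\ \frac{\mu v}{N},\ \frac1\kappa\sqrt{\frac{v}{\log 2d}}\Big\}.
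\]
The length $D_0$ is the scale below which an ERM behaves like a sample mean. It does not involve $n$, $m$, $K$ or $D$.

A method outputs a list of models. As in Theorem~1 of~\cite{odcl}, we measure the error of each cluster model. If the list has exactly $K$ entries, $e_k$ is the distance from $\theta_k^\star$ to the list. Otherwise $e_k=2R$. The model delivered to an individual user is treated in Corollary~\ref{cor:user}.

\section{The ODCL-SW method}\label{sec:method}

The method has three hyperparameters: a number of blocks $B$, a radius $a>0$ and a count $h\geq1$. User $i$ splits its data into $B$ blocks of size $q=n/B$, with empirical losses $f_{i1},\ldots,f_{iB}$. We assume that $B$ divides $n$; otherwise the leftover samples are dropped and $n$ denotes the number retained. The server makes $B$ passes over the uploaded models, and the roles of the blocks rotate between passes.

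In Algorithm~\ref{alg}, block indices are taken modulo $B$, and ties are broken by a fixed rule. If a pass accepts no point or a denominator vanishes, the server outputs an arbitrary point of $\Theta$.

\begin{algorithm}[ht]
\caption{ODCL-SW}\label{alg}
\begin{algorithmic}
\STATE \textbf{1. Each user $i$} uploads $\widehat\theta_{ib}\in\argmin_{\theta\in\Theta}f_{ib}(\theta)$ for $b\in[B]$.
\STATE \textbf{2. The server, in pass $b=1,\ldots,B$,} lets $U_i$ be the average of the $B-4$ models of user $i$ outside blocks $b,\ldots,b+3$, and performs the following steps.
\STATE (i) \emph{Voting.} Let $\mathcal{N}_i=\{j:\|U_j-U_i\|\leq2a\}$. Accept the point $U_i$ if at least $\frac12\max\{h,|\mathcal{N}_i|\}$ users $j\in\mathcal{N}_i$ satisfy $\|\widehat\theta_{j,b+1}-U_i\|\leq2a$.
\STATE (ii) \emph{Grouping.} Choose a maximal set of accepted points $\nu_1,\ldots,\nu_{K'}$ with pairwise distances above $6a$. Put $G_k=\{i:\|U_i-\nu_k\|\leq4a\}$.
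\STATE (iii) \emph{Calibration.} Let $z_i,z_i'$ be the indices of the centers nearest to $\widehat\theta_{i,b+2},\widehat\theta_{i,b+3}$, and let $G_k^\circ=\{i\in G_k:z_i=z_i'=k\}$. Obtain $W\in\mathbb{R}^{K'\times K'}$ from the identity matrix by $\lceil\log_2m\rceil$ applications of the map
\[
T(W)_{kk}=1,\qquad T(W)_{kl}=-\frac1{|G_k^\circ|}\sum_{i\in G_k\setminus G_k^\circ}W_{z_ik}W_{z_i'l}\quad(l\neq k).
\]
\STATE (iv) \emph{Weights.} Put $\omega_{ik}=\I\{i\in G_k\}W_{z_ik}$ and $\pi^b_{ik}=\omega_{ik}/\sum_j\omega_{jk}$.
\STATE \textbf{3. The server} matches each center $\nu_k$ of pass $1$ with the nearest center of every other pass, and indexes the weights accordingly. It outputs
\[
\widetilde\theta_k=\text{the projection of }\ \frac1B\sum_{b=1}^B\sum_{i=1}^m\pi_{ik}^b\widehat\theta_{ib}\ \text{ onto }V_k=\Theta\cap\Ball(\nu_k,4a).
\]
User $i$ receives the model whose center is nearest to $U_i$ in pass $1$.
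\end{algorithmic}
\end{algorithm}

\begin{remark}
Counting neighbors is not enough to locate the clusters. Near the threshold, the tail of a large cluster can put more points in a ball than an entire small cluster does. Voting detects this, because a fresh block of a user in the tail returns to that user's own optimum.
\end{remark}

\begin{remark}
A fixed point of $T$ satisfies $\sum_{i\in G_k}W_{z_ik}W_{z_i'l}=0$ for $l\neq k$. These equations hold in expectation if the weight $W_{z_ik}$ has mean zero for every user outside $C_k$. With such weights, which may be negative, misclustered users add variance but no bias.
\end{remark}

\section{Theoretical guarantees}\label{sec:theory}

Fix $\eta\in(0,1)$ and set
\[
B=\lceil144/\eta\rceil,\qquad D_\star=\frac{D_0}{61B^2},\qquad \delta=\min\{D,D_\star\},\qquad s=\frac{na^2}{v}.
\]
Thus $\delta=D$ whenever the clusters are close. We have not optimized $B$ or $D_\star$.

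\subsection{Main results}

\begin{theorem}\label{thm:main}
There are $\CC,\cc>0$, depending only on $\eta$, with the following property. Let Assumptions~\ref{as:1}--\ref{as:3} hold, let
\begin{equation}\label{eq:threshold}
n\geq(2+\eta)\,\frac{v}{\delta^2}\,\log\frac m{m_0},
\end{equation}
and let the hyperparameters satisfy
\begin{equation}\label{eq:tuning}
\CC\sqrt{\tau/n}\leq a\leq\delta/B,\qquad 1\leq h\leq m_0 .
\end{equation}
Then, for every $k\in[K]$, ODCL-SW achieves
\begin{equation}\label{eq:mse}
\E e_k^2\leq(1+\eta)\frac{\tr\Sigma_k}{n|C_k|}
+\CC\Big(\frac{\tau e^{-\cc s}}{n|C_k|}+\frac{\tau^2}{n^2D_0^2}+\overline R^2e^{-\cc nD_0^2/v}+\overline R^2me^{-\cc hs}\Big).
\end{equation}
\end{theorem}

\noindent\textit{Proof outline.} The average $U_i$ uses almost all of a user's data. It therefore lands near a wrong optimum with probability at most about $e^{-n\delta^2/(2v)}$, and~\eqref{eq:threshold} makes this smaller than $m_0/m$. Hence each group contains only a small fraction of foreign users. That makes $T$ a contraction in the entrywise norm, for any $K$, so the unbiased weights are learned to accuracy $\sqrt{\log(2K)/m_0}$. This error multiplies only the contribution of the foreign users, and the slack $\eta$ absorbs the factor $\log(2K)$. Rotating the blocks restores the full sample size. The details are in Appendix~\ref{app:main}.

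\begin{remark}\label{rem:tuning}
An admissible radius exists as soon as $n\geq\CC^2B^2\tau/\delta^2$. Since $s\geq\CC^2$, we may enlarge $\CC$ so that $\cc s\geq3$. If $m_0\geq\log(nm)$, one can then take $a=\CC\sqrt{\tau/n}$ and $h=\log(nm)$. This choice uses none of $K$, $D$ and $m_0$, and it gives $me^{-\cc hs}\leq n^{-3}m^{-2}$. For smaller clusters, including singletons, $a=\delta/B$ and $h=m_0$ give the same bound once $n\gtrsim v\log(nm)/(m_0\delta^2)$ also holds.
\end{remark}

A user may be sent the model of another cluster. The cost is exponentially small, with the exponent $1/8$ known from Gaussian clustering~\cite{luzhou}.

\begin{corollary}\label{cor:user}
Under the conditions of Theorem~\ref{thm:main}, the MSE of the model received by any user in $C_k$ is at most the right-hand side of~\eqref{eq:mse} plus $\CC\delta^2\exp\big(-(1-\eta)n\delta^2/(8v)\big)$.
\end{corollary}

\subsection{Optimality of the sample requirement}

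Take $\ell(\theta;x)=(\theta-x)^2/2$, $\mathcal{X}=\{-\sqrt v,\sqrt v\}$ and $\Theta=[-\sqrt v,\sqrt v]$. Consider all problems with $m$ users and two clusters, each of size at least $m_0$, whose optima lie in $[-\sqrt v/2,\sqrt v/2]$ and are at least $D$ apart. They satisfy our assumptions with $\tau=v$ and $D_0=\sqrt v/2$. Let
\[
\mathcal{R}=\inf\sup\max_k\E e_k^2,
\]
where the supremum is over these problems and the infimum is over all methods with access to all $mn$ samples.

\begin{theorem}\label{thm:lower}
Let $m\geq16m_0$ and $D\leq\eta\sqrt v/48$. There is $\cc>0$, depending only on $\eta$, such that:

1) If $n\leq(2-\eta)\dfrac v{D^2}\log\dfrac m{m_0}$, then $\mathcal{R}\geq\cc\min\Big\{D^2,\ \dfrac{v}{nm_0}\Big(\dfrac m{m_0}\Big)^{\eta^2/96}\Big\}$.

2) If $n\leq\dfrac v{D^2}$, then $\mathcal{R}\geq\cc\min\Big\{D^2,\ \dfrac v{nm}\cdot\dfrac{v}{nD^2}\Big\}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

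\begin{remark}
The centralized rate in this family is at most $v/(nm_0)$. Fix $v$ and let $D\to0$, $m/m_0\to\infty$ and $nm_0D^2\to\infty$, with $m_0\geq\log(nm)$. Put $n^\star=2v\log(m/m_0)/D^2$. For $n\leq(1-\eta/2)n^\star$, part 1 shows that every method loses an unbounded factor. For $n\geq(1+\eta/2)n^\star$, one round attains $(1+\eta+o(1))v/(n|C_k|)$ with $a=\delta/B$ and $h=m_0$. This follows from Theorem~\ref{thm:main} when $m=o(n)$, and from Theorem~\ref{thm:loss} below for every $m$. Part 2 shows that the order $v/D^2$ is also needed when $m/m_0$ is bounded.
\end{remark}

\subsection{Removing the bias of averaging}

As in~\cite{odcl,zhang}, the $1/n^2$ term in~\eqref{eq:mse} dominates when $|C_k|\gg n$. It comes from averaging ERMs and is unrelated to clustering. To remove it, replace the output in step 3 by
\begin{equation}\label{eq:wloss}
\widetilde\theta_k\in\argmin_{\theta\in V_k}\widetilde g_k(\theta),\qquad
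\widetilde g_k=\frac1B\sum_{b=1}^B\sum_{i=1}^m\pi^b_{ik}f_{ib}.
\end{equation}

\begin{theorem}\label{thm:loss}
There are $\CC,\cc>0$, depending only on $\eta$ and $\kappa$, such that under Assumptions~\ref{as:1}--\ref{as:3}, \eqref{eq:threshold} and~\eqref{eq:tuning}, the models~\eqref{eq:wloss} satisfy, for all $k$,
\[
\E e_k^2\leq(1+\eta)\frac{\tr\Sigma_k}{n|C_k|}
+\CC\Big(\frac{\tau e^{-\cc s}}{n|C_k|}+\frac{\overline R^2e^{-\cc nD_0^2/v}}{|C_k|}+\overline R^2me^{-\cc hs}\Big).
\]
\end{theorem}

For losses that are quadratic in $\theta$, users upload the $\mathcal{O}(d^2)$ coefficients of each $f_{ib}$, and the method is still one-shot. For other losses, the proof in Appendix~\ref{app:loss} shows that, with high probability, $\widetilde g_k$ is $\mu/2$-strongly convex and $2L$-smooth on $V_k$, despite the negative weights. Projected gradient descent then solves~\eqref{eq:wloss} to precision $\epsilon$ in $\mathcal{O}(\kappa\log(R/\epsilon))$ further rounds, with messages of length $\mathcal{O}(d)$.

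\subsection{Comparison with methods based on exact recovery}

For $K$ equal clusters, \eqref{eq:old} with $K$-means asks for $nD^2\gtrsim Kd\log n$. Our requirement for small $D$ is $nD^2\gtrsim\log K$, with the same problem constants hidden. The MSE improves as well. The bound of~\cite{odcl} contains a term of order $KR^2N^2/(nm_0\mu^2D^2)$, which charges every cluster for the smallest one and diverges as $D\to0$. There is no such term in~\eqref{eq:mse}.

A better exact clustering algorithm could not give these results. In the family of Theorem~\ref{thm:lower}, every local dataset has probability at least $4^{-n}$ under both distributions. If $m_0\gg4^n$, then with high probability some users from different clusters hold identical data. Exact recovery thus requires $n\gtrsim\log m_0$. Theorem~\ref{thm:loss} gives MSE $\mathcal{O}(1/(n|C_k|))$ with $n$ and the cluster proportions fixed and $m$ arbitrarily large.

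\section{Conclusion}\label{sec:conclusion}

The cluster models can be learned at the centralized rate without recovering the clusters. For close clusters and large $m/m_0$, the worst-case number of samples per user needed for this is $2v\log(m/m_0)/D^2$ to leading order. Some questions remain. Our lower bound uses two clusters in one dimension, so it does not settle the threshold for each profile of cluster sizes, or the need for the trace condition when $\tau\gg v$. For general losses, our one-shot bound also retains the $1/n^2$ term.

\appendix

\section{Outline and standard tools}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:user}. Appendices~\ref{app:lower} and~\ref{app:loss} prove Theorems~\ref{thm:lower} and~\ref{thm:loss}. We use four standard facts.

\emph{Vector concentration.} Let $Z$ be the norm of a sum of $r$ IID centered vectors of norm at most $\beta$, whose covariance has norm at most $v$ and trace at most $\tau$. Bousquet's inequality~\cite{bousquet} states that, with probability at least $1-e^{-x}$,
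\[
Z\leq\E Z+\sqrt{2x(rv+2\beta\E Z)}+\beta x/3 .
\]
Since $\E Z\leq\sqrt{r\tau}$, the right-hand side is at most $2\sqrt{r\tau}+\sqrt{2xrv}+4\beta x/3$. Let $\xi$ be an average of $r$ independent copies of $-J_k^{-1}\nabla\ell(\theta_k^\star;X)$, $X\sim\mathcal{D}_k$. These are centered because $\theta_k^\star$ is interior. Taking $\beta=N/\mu$ and $x=rt^2/(2v)$ gives
\begin{equation}\label{eq:vec}
\Prob\big(\|\xi\|>2\sqrt{\tau/r}+t+t^2/D_0\big)\leq e^{-rt^2/(2v)}.
\end{equation}

\emph{Matrix concentration.} If $\widehat J$ is an average of $r$ independent copies of $\nabla^2\ell(\theta_k^\star;X)$, the matrix Hoeffding inequality~\cite[Theorem 1.3]{tropp} gives
\begin{equation}\label{eq:mat}
\Prob\big(\|\widehat J-J_k\|>u\big)\leq2d\,e^{-ru^2/(8L^2)}.
\end{equation}

\emph{Chernoff's bound.} A sum $X$ of independent indicators satisfies
\begin{equation}\label{eq:chernoff}
\Prob(X\geq x)\leq(e\,\E X/x)^x,\qquad x>0 .
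\end{equation}

\emph{Linearization.} Suppose that $\|\nabla^2f-J_k\|\leq\gamma\mu$ on $\Ball(\theta_k^\star,\varrho)$, with $\gamma\leq1/2$. Suppose also that $\xi=-J_k^{-1}\nabla f(\theta_k^\star)$ has norm at most $\varrho/2$. The map $\theta\mapsto\theta-J_k^{-1}\nabla f(\theta)$ is $\gamma$-Lipschitz on the ball and sends $\theta_k^\star$ to $\theta_k^\star+\xi$, so it maps the ball into itself. Its fixed point $y$ satisfies
\begin{equation}\label{eq:lin}
\nabla f(y)=0,\qquad\|y-\theta_k^\star-\xi\|\leq\gamma\|y-\theta_k^\star\|,\qquad\|y-\theta_k^\star\|\leq\frac{\|\xi\|}{1-\gamma}.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\varepsilon\in(0,1/10]$. Theorem~\ref{thm:main} uses $\varepsilon=1/10$, and Theorem~\ref{thm:loss} uses a smaller value. In this section $\CC$ and $\cc$ depend only on $\eta$ and $\varepsilon$; the former may increase and the latter decrease from line to line. We assume~\eqref{eq:threshold} and~\eqref{eq:tuning}, the latter with a sufficiently large constant. In particular $s$ is as large as we need. We abbreviate
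\[
\zeta=\overline R^2e^{-\cc nD_0^2/v},\qquad\sigma^2=\frac\tau n+\zeta,\qquad\psi=\frac{\tau e^{-\cc s}}n+\zeta .
\]
Let $l(i)$ be the cluster of user $i$. For $i\in C_k$, put
\[
\xi_{ib}=-J_k^{-1}\nabla f_{ib}(\theta_k^\star),\qquad r_{ib}=\widehat\theta_{ib}-\theta_k^\star-\xi_{ib}.
\]

\subsection{The local models}

\begin{lemma}\label{lem:erm}
Let $i\in C_k$ and $2\sqrt{\tau/q}\leq t\leq D_0/24$. With probability at least $1-2e^{-qt^2/(2v)}$,
\[
\|\widehat\theta_{ib}-\theta_k^\star\|\leq6t\qquad\text{and}\qquad\|r_{ib}\|\leq60t^2/D_0 .
\]
Moreover, $\E\|\widehat\theta_{ib}-\theta_k^\star\|^2\leq\CC\sigma^2$ and $\E\|r_{ib}\|^2\leq\CC\tau^2/(n^2D_0^2)+\CC\zeta$.
\end{lemma}

\begin{proof}
Let $x=qt^2/(2v)\geq2$. By~\eqref{eq:vec}, $\|\xi_{ib}\|\leq3t$ except with probability $e^{-x}$. By~\eqref{eq:mat} and the definition of $D_0$, we have $\|\nabla^2f_{ib}(\theta_k^\star)-J_k\|\leq4\mu t/D_0$ except with probability $2d\,e^{-4x\log2d}\leq e^{-x}$. When both bounds hold, on $\Ball(\theta_k^\star,6t)$ we have
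\[
\|\nabla^2f_{ib}-J_k\|\leq4\mu t/D_0+6Ht\leq10\mu t/D_0 .
\]
Apply~\eqref{eq:lin} with $\varrho=6t$ and $\gamma=10t/D_0$. The point $y$ is a stationary point of the convex function $f_{ib}$, with positive definite Hessian. It is therefore the unique ERM, and the first claim follows.

The moment bounds follow by integrating these tails up to $t=D_0/24$ and using $v\leq\tau$. On the exceptional event at that level, both norms are at most $\overline R$.
\end{proof}

Until Section~\ref{app:assemble} we consider a single pass $b$.

\begin{lemma}\label{lem:tail}
For $i\in C_k$ and $a\leq t\leq D_\star$,
\[
\Prob\big(\|U_i-\theta_k^\star\|>t\big)\leq2B\exp\Big(-\Big(1-\frac8B\Big)\frac{nt^2}{2v}\Big).
\]
\end{lemma}

\begin{proof}
Let $n'=(B-4)q$ and $u=t/(1+2/B)$. Apply~\eqref{eq:vec} at level $u$ to the average of the $B-4$ linear terms in $U_i$. Apply Lemma~\ref{lem:erm} at level $\sqrt Bu$ to each remainder; this level is admissible by~\eqref{eq:tuning} and $u\leq D_\star$. Except with probability $2Be^{-n'u^2/(2v)}$,
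\[
\|U_i-\theta_k^\star\|\leq2\sqrt{\tau/n'}+u+61Bu^2/D_0\leq u/B+u+u/B=t .
\]
Finally, $n'u^2\geq(1-8/B)nt^2$.
\end{proof}

\subsection{The groups}

Let $I_k=\{i\notin C_k:\|U_i-\theta_k^\star\|\leq7a\}$. The next lemma is the only place where~\eqref{eq:threshold} is used.

\begin{lemma}\label{lem:intr}
For every $k$, we have $\E|I_k|\leq m_0e^{-\cc s}$ and
\[
\log(2K)\ \E\sum_{i\in I_k}\big(\sigma^2+D_{k,l(i)}^2\big)\leq\CC m_0\psi .
\]
\end{lemma}

\begin{proof}
Let $i\in C_l$ with $l\neq k$. Put $t=\min\{D_{kl},D_\star\}\geq\delta\geq Ba$ and $y=nt^2/v\geq s$. If $i\in I_k$, then $\|U_i-\theta_l^\star\|\geq D_{kl}-7a>(1-8/B)t$. By Lemma~\ref{lem:tail}, this has probability at most $2Be^{-(1-24/B)y/2}$. Condition~\eqref{eq:threshold} gives $m/m_0\leq e^{y/(2+\eta)}$, and
\[
\frac12-\frac{12}B-\frac1{2+\eta}\geq\frac\eta6-\frac\eta{12}=\frac\eta{12}.
\]
Hence
\[
\Prob(i\in I_k)\leq2B\,\frac{m_0}m\,e^{-\eta y/12}.
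\]
Summing over $i$ proves the first claim.

Since $K\leq m/m_0$, we have $\log(2K)\leq y$. For the second claim it thus suffices to show $ye^{-\eta y/12}(\sigma^2+D_{kl}^2)\leq\CC\psi$. The term with $\sigma^2$ is at most $\CC\sigma^2e^{-\cc s}$. If $D_{kl}\leq D_\star$, then $D_{kl}^2=vy/n$ and the other term is at most $\CC\tau e^{-\cc s}/n$. Otherwise $y=nD_\star^2/v$ and $D_{kl}\leq2R$, so it is at most $\CC\zeta$.
\end{proof}

Call $i\in C_k$ \emph{regular} if $U_i$, $\widehat\theta_{i,b+1}$, $\widehat\theta_{i,b+2}$ and $\widehat\theta_{i,b+3}$ all lie in $\Ball(\theta_k^\star,a)$. Let $\Psi_b$ be the event that
\begin{itemize}
\item for every $k$, at most $\varepsilon|C_k|$ users of $C_k$ are irregular, and $|I_k|\leq\varepsilon m_0$;
\item every accepted point is within $3a$ of some population optimum.
\end{itemize}
Let $\Phi_b$ be the event that $K'=K$ and, after relabeling, $\|\nu_k-\theta_k^\star\|\leq3a$ for all $k$.

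\begin{lemma}\label{lem:event}
We have $\Prob(\Psi_b^c)\leq3me^{-\cc hs}$ and $\Psi_b\subset\Phi_b$. On $\Phi_b$, the center nearest to any point of $\Ball(\theta_k^\star,a)$ is $\nu_k$, every regular user of $C_k$ is in $G_k^\circ$, and $G_k\subset C_k\cup I_k$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:erm}--\ref{lem:intr}, a single number $p=e^{-\cc s}$ bounds both $\E|I_k|/m_0$ and the probability that a given user is irregular. We may assume $\sqrt p\leq\varepsilon/(2e)$. By~\eqref{eq:chernoff}, the first requirement of $\Psi_b$ fails with probability at most $2Kp^{\varepsilon m_0/2}$.

For the second, condition on $U_1,\ldots,U_m$ and suppose that $U_i$ is farther than $3a$ from every optimum. A user $j\in\mathcal{N}_i$ can vote for $U_i$ only if $\|\widehat\theta_{j,b+1}-\theta_{l(j)}^\star\|>a$. These events are conditionally independent, each with probability at most $p$. By~\eqref{eq:chernoff}, $U_i$ is accepted with probability at most $(2ep)^{h/2}\leq p^{h/4}$. A union bound and $h\leq m_0$ give the first claim.

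On $\Psi_b$, let $i\in C_k$ be regular. All regular users of $C_k$ belong to $\mathcal{N}_i$ and vote for $U_i$, while $\mathcal{N}_i\subset C_k\cup I_k$. So $U_i$ gets at least $(1-\varepsilon)|C_k|$ votes, and $\max\{h,|\mathcal{N}_i|\}\leq(1+\varepsilon)|C_k|$. Hence $U_i$ is accepted. Accepted points near the same optimum are at most $6a$ apart, and those near different optima are at least $D-6a>6a$ apart. Exactly one center is therefore chosen for each optimum.

The remaining claims follow from the triangle inequality and $D>8a$.
\end{proof}

\subsection{The weights}

Let $\mathcal{F}$ be the $\sigma$-field generated by all $U_i$ and all $\widehat\theta_{i,b+1}$. The centers, the sets $G_k$ and $I_k$, and the event $\Phi_b$ are $\mathcal{F}$-measurable. Given $\mathcal{F}$, all the labels $z_i,z_i'$ are independent. On $\Phi_b$, let $A_{jl}$ be the conditional probability that a label of a user in $C_j$ equals $l$.

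\begin{lemma}\label{lem:calib}
On $\Phi_b$ there is an $\mathcal{F}$-measurable matrix $W^\star$, with unit diagonal and entries in $[-1,1]$, such that $AW^\star$ is diagonal. There is also a random variable $\Xi\geq0$ with $\E[\Xi^2\mid\mathcal{F}]\leq\CC\log(2K)$ on $\Phi_b$, such that on $\Psi_b$
\[
\|W-W^\star\|_{\max}\leq\frac{1+4\Xi}{\sqrt{m_0}} .
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:erm} and~\ref{lem:event}, $A_{jj}\geq2/3$. Fix $k$. On $\{w\in[-1,1]^K:w_k=1\}$, consider the map that replaces each $w_j$, $j\neq k$, by $-A_{jj}^{-1}\sum_{l\neq j}A_{jl}w_l$. It maps this set into itself and is a $1/2$-contraction in the maximum norm. Its fixed point satisfies $(Aw)_j=0$ for all $j\neq k$. Take it as column $k$ of $W^\star$.

For $k\neq l$, put $S_{kl}=\sum_{i\in G_k}W^\star_{z_ik}W^\star_{z_i'l}$, and let $\Xi=\max_{k\neq l}|S_{kl}|/\sqrt{|G_k|}$. Given $\mathcal{F}$, the summands are independent and lie in $[-1,1]$. For $i\in C_j$, the summand has mean $(AW^\star)_{jk}(AW^\star)_{jl}=0$. Hoeffding's inequality gives $\Prob(\Xi>x\mid\mathcal{F})\leq2K^2e^{-x^2/2}$, which yields the moment bound.

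On $\Psi_b$, we have $|G_k^\circ|\geq(1-\varepsilon)|C_k|$ and $|G_k\setminus G_k^\circ|\leq2\varepsilon|C_k|\leq|G_k^\circ|/4$. Thus $T$ preserves the set of matrices with unit diagonal and entries in $[-1,1]$, and is a $1/2$-contraction on it in $\|\cdot\|_{\max}$. Each user of $G_k^\circ$ contributes $W^\star_{kl}$ to $S_{kl}$. Using also $|G_k|\leq(1+\varepsilon)|C_k|$, we get
\[
|W^\star_{kl}-T(W^\star)_{kl}|=\frac{|S_{kl}|}{|G_k^\circ|}\leq\frac{2\Xi}{\sqrt{m_0}}.
\]
Each iteration therefore turns a distance $x$ from $W^\star$ into a distance of at most $x/2+2\Xi/\sqrt{m_0}$. The initial distance is at most $1$, so the final one is at most $1/m+4\Xi/\sqrt{m_0}$.
\end{proof}

Let $u_{ik}=\I\{i\in C_k\}/|C_k|$ be the weights of an oracle that knows the clusters. The next lemma shows that our weights can stand in for them, for any statistic of block $b$.

\begin{lemma}\label{lem:transfer}
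Fix $k$. For each $i$, let $\varphi_i\in\mathbb{R}^d$ be a function of block $b$ of user $i$. Suppose that $\E\varphi_i=0$ for $i\in C_k$, and that $\E\|\varphi_i\|^2\leq\lambda(\sigma^2+D_{k,l(i)}^2)$ for all $i$. Then
\[
\E\,\I_{\Psi_b}\Big\|\sum_i(\pi^b_{ik}-u_{ik})\varphi_i\Big\|^2\leq\frac{\CC\lambda\psi}{|C_k|}.
\]
Moreover, $\sum_i|\pi_{ik}^b-u_{ik}|\leq16\varepsilon$ on $\Psi_b$.
\end{lemma}

\begin{proof}
We may take $\lambda=1$, and we drop the indices $k,b$ from the weights. Let $X$ be $|I_k|$ plus the number of irregular users in $C_k$. Then $\E X\leq2e^{-\cc s}|C_k|$.

On $\Psi_b$ we have $X\leq2\varepsilon|C_k|$ and $|\omega_i|\leq1$, and $\omega_i=\I\{i\in C_k\}$ for all but at most $X$ users. Hence $\Omega=\sum_i\omega_i$ satisfies $|\Omega-|C_k||\leq2X$ and $\Omega\geq|C_k|/2$. Consequently
\begin{equation}\label{eq:weights}
|\pi_i|\leq\frac2{|C_k|},\qquad\sum_i|\pi_i-u_i|\leq\frac{4X}\Omega\leq\frac{8X}{|C_k|},\qquad\sum_i(\pi_i-u_i)^2\leq\frac{24X}{|C_k|^2}.
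\end{equation}
This proves the last claim.

Let $\beta_i=\E\varphi_i$ and $Q=\sum_{i\in I_k}(\sigma^2+D^2_{k,l(i)})$. The weights and $\Psi_b$ do not depend on block $b$. Condition on all other blocks, and split the second moment into variance and squared mean. By~\eqref{eq:weights}, on $\Psi_b$ it is at most
\begin{equation}\label{eq:split}
\frac1{|C_k|^2}\Big(24X\sigma^2+4Q+4\Big\|\sum_{i\in G_k\setminus C_k}W_{z_ik}\beta_i\Big\|^2\Big).
\end{equation}
In the last sum, write $W=W^\star+(W-W^\star)$. On $\Phi_b$ and given $\mathcal{F}$, the variables $W^\star_{z_ik}$, $i\notin C_k$, are independent, centered and bounded by $1$. Therefore
\[
\E\Big[\Big\|\sum_{i\in G_k\setminus C_k}W^\star_{z_ik}\beta_i\Big\|^2\,\Big|\,\mathcal{F}\Big]\leq\sum_{i\in I_k}\|\beta_i\|^2\leq Q .
\]
On $\Psi_b$, Lemma~\ref{lem:calib}, the Cauchy--Schwarz inequality and $|I_k|\leq m_0$ give
\[
\Big\|\sum_{i\in G_k\setminus C_k}(W-W^\star)_{z_ik}\beta_i\Big\|^2\leq\frac{(1+4\Xi)^2}{m_0}\,|I_k|\,Q\leq(1+4\Xi)^2Q .
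\]
This bound is pathwise, so the dependence of $W$ on the labels is harmless.

Insert it in~\eqref{eq:split}, then bound $\I_{\Psi_b}$ by $\I_{\Phi_b}$ and take expectations. Since $Q$ is $\mathcal{F}$-measurable, the result is at most
\[
\frac{\CC\sigma^2e^{-\cc s}}{|C_k|}+\frac{\CC\log(2K)\,\E Q}{|C_k|^2}.
\]
Lemma~\ref{lem:intr} and $m_0\leq|C_k|$ complete the proof.
\end{proof}

\subsection{Combining the passes}\label{app:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Psi=\bigcap_b\Psi_b$. By Lemma~\ref{lem:event}, $\Psi^c$ contributes at most $12BR^2me^{-\cc hs}$ to $\E e_k^2$.

On $\Psi$, every pass has $K$ centers, they are matched correctly, and $\theta_k^\star\in V_k$. Projection onto the convex set $V_k$ does not increase the distance to $\theta_k^\star$. Put $\overline\xi_k=B^{-1}\sum_{b,i}u_{ik}\xi_{ib}$. Then, on $\Psi$,
\[
e_k\leq\|\widetilde\theta_k-\theta_k^\star\|\leq\|\overline\xi_k\|+\frac1B\sum_{b,i}u_{ik}\|r_{ib}\|+\frac1B\sum_b\Big\|\sum_i(\pi_{ik}^b-u_{ik})\widehat\theta_{ib}\Big\|.
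\]
The first term has second moment exactly $\tr\Sigma_k/(n|C_k|)$. By Jensen's inequality and Lemma~\ref{lem:erm}, the second has second moment at most $\CC\tau^2/(n^2D_0^2)+\CC\zeta$.

Both sets of weights sum to one. In the third term we may therefore replace $\widehat\theta_{ib}$ by $\varphi_i=\widehat\theta_{ib}-\E\widehat\theta_{jb}$, for any fixed $j\in C_k$. By Lemma~\ref{lem:erm}, these vectors satisfy the hypotheses of Lemma~\ref{lem:transfer} with $\lambda=\CC$. The third term thus has second moment at most $\CC\psi/|C_k|$ on $\Psi$.

The inequality $(x+y)^2\leq(1+\eta)x^2+(1+1/\eta)y^2$ now gives~\eqref{eq:mse}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:user}]
The preceding proof covers $\Psi^c$, and the case in which user $i\in C_k$ receives $\widetilde\theta_k$. Suppose that $\Psi$ holds and the user receives $\widetilde\theta_l$ with $l\neq k$. Let $Z=\|U_i-\theta_k^\star\|$ in pass $1$. From $\|U_i-\nu_l\|\leq\|U_i-\nu_k\|$ we get $D_{kl}\leq2Z+6a$. Hence $Z>t_0:=(1-7/B)\delta/2$, and
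\[
\|\widetilde\theta_l-\theta_k^\star\|\leq D_{kl}+7a\leq3Z.
\]
Integrate Lemma~\ref{lem:tail} over $[t_0,D_\star]$ and use $Z\leq2R$ beyond that. Since $v/n\leq\delta^2$, this gives
\[
\E Z^2\I\{Z>t_0\}\leq\CC\delta^2e^{-(1-22/B)n\delta^2/(8v)}+\CC\zeta .
\]
Finally, $22/B\leq\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By scaling, assume $v=1$. Let $P_\theta$ be the law of $n$ independent signs with mean $\theta$. Its density with respect to $P_0$ is $\Lambda_\theta(x)=\prod_{j}(1+\theta x_j)$.

\emph{Reduction to Fisher information.} Assign the users to two clusters independently at random. In part 1, the optima are $0$ and $\theta$, and the second cluster has probability $w=8m_0/m\leq1/2$. In part 2, the optima are $-\theta$ and $\theta$, with probability $1/2$ each. Let $M_\theta$ be the resulting law of one user's data, and let $\mathcal{I}(\theta)$ be its Fisher information. We claim that
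\begin{equation}\label{eq:twopoint}
0<\Delta\leq D\quad\text{and}\quad m\Delta^2\sup_{\theta\in[D,D+\Delta]}\mathcal{I}(\theta)\leq1\qquad\Longrightarrow\qquad\mathcal{R}\geq\Delta^2/60 .
\end{equation}
Indeed, $\|\partial_\theta\sqrt{M_\theta}\|_2^2=\mathcal{I}(\theta)/4$, and squared Hellinger distance is subadditive over products. So the total variation distance between $M_D^{\otimes m}$ and $M_{D+\Delta}^{\otimes m}$ is at most $1/2$.

The two hypotheses together have at least three optima, pairwise at least $\Delta$ apart. No list of two points is at distance less than $\Delta/2$ from all of them. Under one of the hypotheses, therefore, $\max_ke_k\geq\Delta/2$ with probability at least $1/4$.

Each cluster size is binomial with mean at least $8m_0$, so it is below $m_0$ with probability at most $e^{-49m_0/16}<1/20$. Hence some fixed partition with both sizes at least $m_0$ has $\Prob(\max_ke_k\geq\Delta/2)\geq3/20$. For this partition $\max_k\E e_k^2\geq3\Delta^2/160$, which proves~\eqref{eq:twopoint}.

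\emph{Part 1.} Let $\gamma=\eta/24$ and $\theta\in[D,(1+\gamma)D]$, so that $\theta\leq\gamma$. Under $P_\theta$, the score $S=\sum_jx_j/(1+\theta x_j)$ is a sum of independent centered variables bounded by $2$. Thus $\E_\theta S^4\leq48n^2$. The density of $M_\theta$ satisfies
\[
1-w+w\Lambda_\theta\geq(1-w)^\gamma(w\Lambda_\theta)^{1-\gamma}\geq\tfrac12(w\Lambda_\theta)^{1-\gamma}.
\]
By the Cauchy--Schwarz inequality,
\[
\mathcal{I}(\theta)=\E_0\frac{w^2\Lambda_\theta^2S^2}{1-w+w\Lambda_\theta}\leq2w^{1+\gamma}\,\E_\theta\big[\Lambda_\theta^\gamma S^2\big]\leq14\,n\,w^{1+\gamma}\big(\E_0\Lambda_\theta^{1+2\gamma}\big)^{1/2}.
\]
Taylor's theorem gives
\[
\frac{(1+\theta)^{1+2\gamma}+(1-\theta)^{1+2\gamma}}2\leq1+\frac{\gamma(1+2\gamma)\theta^2}{1-\gamma}.
\]
For $\gamma\leq1/24$ we have $(1+2\gamma)(1+\gamma)^2/(1-\gamma)\leq1+6\gamma=1+\eta/4$. With the assumed bound on $n$, this yields
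\[
\big(\E_0\Lambda_\theta^{1+2\gamma}\big)^{1/2}\leq\exp\big(\gamma(1+\eta/4)nD^2/2\big)\leq(m/m_0)^{\gamma(1-\eta/4)}.
\]
Hence $m\,\mathcal{I}(\theta)\leq\CC nm_0(m/m_0)^{-\eta^2/96}$. Apply~\eqref{eq:twopoint} with $\Delta^2$ equal to the smaller of $\gamma^2D^2$ and the reciprocal of this bound.

\emph{Part 2.} Let $\theta\in[D,2D]$, so that $n\theta^2\leq4$ and $\theta\leq1/2$. The density of $M_\theta$ is
\[
\tfrac12(\Lambda_\theta+\Lambda_{-\theta})=\sum_{E\subset[n],\ |E|\text{ even}}\theta^{|E|}\prod_{j\in E}x_j .
\]
It is at least $\sqrt{\Lambda_\theta\Lambda_{-\theta}}=(1-\theta^2)^{n/2}\geq e^{-4}$. The monomials are orthonormal under $P_0$, so
\[
\mathcal{I}(\theta)\leq e^4\sum_{j\geq2}\binom njj^2\theta^{2j-2}\leq e^4n^2\theta^2\sum_{j\geq2}\frac{j^24^{j-2}}{j!}\leq\CC n^2D^2 .
\]
Apply~\eqref{eq:twopoint} with $\Delta^2=\min\{D^2,1/(\CC mn^2D^2)\}$. \qed

\section{Proof of Theorem~\ref{thm:loss}}\label{app:loss}

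We use Appendix~\ref{app:main} with $\varepsilon=1/(16B\kappa)$. Fix $k$, and let $\Psi'$ be the event that $\Psi$ holds and $\|\nabla^2g_k(\theta_k^\star)-J_k\|\leq\mu/B$. Since $a\leq D_0/B^3$, we have $n/(8B^2\kappa^2)\geq3s\log2d$. By~\eqref{eq:mat}, the Hessian condition fails with probability at most $2d\,e^{-3|C_k|s\log2d}\leq e^{-hs}$. So the complement of $\Psi'$ contributes at most $\CC R^2me^{-\cc hs}$ to $\E e_k^2$.

On $\Psi'$ we have $\Ball(\theta_k^\star,a)\subset V_k\subset\Ball(\theta_k^\star,7a)$. Recall that $g_k=B^{-1}\sum_{b,i}u_{ik}f_{ib}$. By the last claim of Lemma~\ref{lem:transfer}, on $V_k$,
\[
\|\nabla^2\widetilde g_k-J_k\|\leq16\varepsilon L+7aH+\mu/B\leq\gamma\mu,\qquad\gamma:=3/B .
\]
In particular, $\widetilde g_k$ is $\mu/2$-strongly convex and $2L$-smooth on $V_k$.

Put $\widetilde\xi_k=-J_k^{-1}\nabla\widetilde g_k(\theta_k^\star)$. If $\|\widetilde\xi_k\|\leq a/2$, then~\eqref{eq:lin} with $\varrho=a$ gives a stationary point in $V_k$. It is the minimizer $\widetilde\theta_k$, so $e_k\leq\|\widetilde\xi_k\|/(1-\gamma)$. Otherwise we use $e_k\leq7a$, and one of $\|\overline\xi_k\|$ and $\|\widetilde\xi_k-\overline\xi_k\|$ exceeds $a/4$. Since $(1+\eta/2)/(1-\gamma)^2\leq1+\eta$, in all cases on $\Psi'$
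\[
e_k^2\leq(1+\eta)\|\overline\xi_k\|^2+\CC\|\widetilde\xi_k-\overline\xi_k\|^2+49a^2\,\I\{\|\overline\xi_k\|>a/4\}.
\]
The first term has expectation $(1+\eta)\tr\Sigma_k/(n|C_k|)$. By~\eqref{eq:vec} with $r=n|C_k|$ and $t=a/12$, the last has expectation at most $49R^2e^{-hs/288}$.

For the middle term, apply Lemma~\ref{lem:transfer} in each pass to $\varphi_i=-J_k^{-1}\nabla f_{ib}(\theta_k^\star)$. These vectors are centered for $i\in C_k$. For every $i$ we have $\|\varphi_i\|\leq\kappa(\|\xi_{ib}\|+D_{k,l(i)})$ and $\E\|\xi_{ib}\|^2\leq B\tau/n$, so the lemma applies with $\lambda=2B\kappa^2$. Averaging over the passes gives $\E\,\I_{\Psi'}\|\widetilde\xi_k-\overline\xi_k\|^2\leq\CC\psi/|C_k|$, and the theorem follows. \qed

\end{document}
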